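# Exact Input Requirements for Controllability of Kronecker Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kronecker product network $(A_1\otimes A_2,\ B_1\otimes B_2)$ is studied for arbitrary real matrices $A_1,A_2$, with input matrices that are free apart from their sizes. The smallest possible rank deficiency of the PBH matrix at each eigenvalue is expressed through the Jordan structures of the two factors. It bounds the deficiency for all inputs and is attained for almost all of them. This gives a necessary and sufficient condition, involving no eigenvectors, for the existence of controlling inputs of given sizes. Once the Jordan structures are known, the condition can be decided in polynomial time by linear programming. If $A_1$ is nonderogatory, an exact condition is also obtained when $B_1$ is prescribed and only $B_2$ is free. The results extend to networks of identical higher-dimensional systems without network-invariant modes, including Cartesian products.

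## 1. Introduction

A basic question about a dynamical network is how many inputs are needed to control it. For an unstructured input matrix, the PBH test [1] gives the answer: the least number is the largest geometric multiplicity of an eigenvalue [2,3].

In a composite network, the input matrix inherits a product structure from the factors. Controllability of Cartesian products was studied in [4,5]. For Kronecker products, the diagonalizable case was considered in [6], and the eigenvectors arising from defective factors were counted in [7]. Hao, Wang, Duan and Chen [8] computed these eigenvectors. Their main theorem [8, Theorem 3] states that the network is controllable exactly when $B_1\otimes B_2$ annihilates no nonzero combination of those belonging to one eigenvalue. This tests one pair $(B_1,B_2)$ at a time. It does not say whether any pair of given sizes passes, or by how much the best pair fails.

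Related work includes sufficient conditions for structural controllability of Kronecker products [9], criteria for networked higher-dimensional systems [10,11], and a network-respecting notion of controllability defined through quivers [12]. In particular, a necessary condition comparing multiplicities with the number of input channels appears in [11], with the observation that it may not be tight.

The present paper determines the outcome of the test of [8] for almost all inputs. There are three contributions.

First, for two arbitrary factors, the least PBH rank deficiency over all input matrices of given sizes is found at every eigenvalue (Theorem 3). At a nonzero eigenvalue, it is the value of an extremal problem for a weighted sum of orthogonal projections. The first factor supplies the ranks and the second supplies the weights. This problem reduces to a linear program of polynomial size.

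Second, for nonderogatory $A_1$, the least deficiency over $B_2$ is found for every prescribed $B_1$, for instance a given set of driver nodes (Theorem 4).

Third, both formulas are extended to networks of identical higher-dimensional systems, at every mode that is not network-invariant (Theorem 5).

For diagonalizable factors, the underlying linear algebra belongs to the theory of general quiver representations and Schubert calculus [13,14,15], and no novelty is claimed for that algebra. Sums of projections were related to Littlewood–Richardson coefficients of rectangles in [16]. The new point concerns Jordan blocks, which are also the main concern of [8]. Different eigenvectors of the product then involve the same entries of $B_1$ and $B_2$, so the independent general position required by those results is absent. It is proved here that this dependence causes no further loss of rank for almost all inputs.

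Section 2 collects preliminaries, and Section 3 describes the model. Section 4 contains the main results. Section 5 treats higher-dimensional nodes, and Section 6 concludes.

## 2. Notations and Preliminaries

### 2.1 Notations

Vector spaces are complex. The orthogonal projection onto a subspace $Y$ is $\Pi_Y$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Put $x_+=\max(x,0)$. For Hermitian $M$, let $\operatorname{tr}M_+$ be the sum of its positive eigenvalues.

The *Weyr numbers* of a square matrix $F$ are
$$w_k(F,\lambda)=\dim\ker(F-\lambda I)^k-\dim\ker(F-\lambda I)^{k-1},\qquad k\ge1 .$$
Thus $w_k(F,\lambda)$ counts the Jordan blocks at $\lambda$ of size at least $k$, and it is nonincreasing in $k$. Put $\gamma(F)=\max_\lambda w_1(F,\lambda)$. The matrix is *nonderogatory* if $\gamma(F)=1$.

"Almost all" means all outside a proper algebraic subset.

### 2.2 Useful Lemmas and Definitions

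The first lemma is the standard consequence of describing rank by minors.

**Lemma 1.** *The nullity of a matrix depending polynomially on a point of a complex affine space is upper semicontinuous. It takes its minimum on a nonempty Zariski open set. A finite intersection of such sets is open and dense. In $\mathbb C^N$, this intersection contains almost all real points.*

**Definition 1.** For square matrices $F,G$, and matrices $C,D$ with $m_1,m_2$ rows, let
$$\mathcal E(F,G)=\{X:FX=XG^T\},\qquad d(F,C;G,D)=\dim\{X\in\mathcal E(F,G):CXD^T=0\}.$$
Let $\mathcal L(F,G)$ be the list of the pairs $(w_k(F,\lambda),w_k(G,\lambda))$, with one entry for each $(\lambda,k)$ at which both numbers are positive.

The number $d$ and the list $\mathcal L$ do not depend on the choice of bases. The column space of each $X\in\mathcal E(F,G)$ is $F$-invariant. For an $F$-invariant subspace $Y$, the space $\mathcal E(F|_Y,G)$ is identified with
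$$\mathcal E_Y=\{X\in\mathcal E(F,G):\operatorname{im}X\subseteq Y\}.$$

**Lemma 2** (Cecioni–Frobenius; see [17, Ch. VIII]). $\dim\mathcal E(F,G)=\sum_{\lambda,k}w_k(F,\lambda)\,w_k(G,\lambda)$.

**Definition 2.** Let $\mathcal L=((a_r,b_r))_{r=1}^R$ be a list of pairs of positive integers with $a_r\le m_1$. Define
$$\delta(\mathcal L)=\min\operatorname{tr}\Big(\sum_{r}b_rP_r-m_2I\Big)_+,\qquad \tau(\mathcal L)=\min\Big\|\sum_r b_rP_r\Big\|. \tag{1}$$
Both minima are over orthogonal projections $P_r$ on $\mathbb C^{m_1}$ with $\operatorname{rank}P_r=a_r$. For the empty list, both values are $0$.

The minima exist by compactness. The number $\tau(\mathcal L)$ does not depend on $m_2$, and $\delta(\mathcal L)=0$ if and only if $m_2\ge\tau(\mathcal L)$.

**Lemma 3.** *Suppose that $D$ minimizes $d(F,C;G,\cdot)$. Let $Z\in\mathbb C^{m_2\times m_1}$ satisfy $\operatorname{tr}(ZCXD^T)=0$ for all $X\in\mathcal E(F,G)$. Then $ZCX_0=0$ for every $X_0\in\mathcal E(F,G)$ with $CX_0D^T=0$.*

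**Proof:** Take any $D'$ of the same size as $D$, and define $\Phi_t(X)=CX(D+tD')^T$ on $\mathcal E(F,G)$. Choose $X_1,\dots,X_\rho$ whose images form a basis of $\operatorname{im}\Phi_0$. By minimality, $\operatorname{rank}\Phi_t\le\rho$. For $t\ne0$ one has $CX_0D'^T=t^{-1}\Phi_t(X_0)$, so
$$\Phi_t(X_1),\ \dots,\ \Phi_t(X_\rho),\ CX_0D'^T$$
are linearly dependent. Dependence persists at $t=0$, and hence $CX_0D'^T\in\operatorname{im}\Phi_0$. Therefore $\operatorname{tr}(ZCX_0D'^T)=0$ for every $D'$, which gives $ZCX_0=0$. ∎

The last lemma is needed only for the linear program.

**Lemma 4** (Klyachko [18], Knutson–Tao [19]; see [20]). *The triples $(\alpha,\beta,\nu)$ of nonincreasing spectra of Hermitian matrices $M$, $M'$, $M+M'$ of a fixed order form a rational polyhedral cone. A triple of partitions lies in this cone if and only if there is a Littlewood–Richardson tableau of shape $\nu/\alpha$ and content $\beta$.*

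## 3. Model Formulation

Let $A_i\in\mathbb R^{n_i\times n_i}$, $i=1,2$, be the adjacency matrices of two weighted digraphs, with input matrices $B_i\in\mathbb R^{n_i\times m_i}$. Their Kronecker product network is
$$\dot x=(A_1\otimes A_2)x+(B_1\otimes B_2)u. \tag{2}$$
Its *deficiency* at $\sigma\in\mathbb C$ is
$$d_\sigma(B_1,B_2)=n_1n_2-\operatorname{rank}[\,\sigma I-A_1\otimes A_2,\ \ B_1\otimes B_2\,].$$
This is the number of independent left eigenvectors at $\sigma$ annihilated by $B_1\otimes B_2$. The condition of [8, Theorem 3] is that all these numbers vanish.

It suffices to consider
$$\gamma(A_i)\le m_i\le n_i,\qquad i=1,2. \tag{3}$$
If $m_i<\gamma(A_i)$, then the $i$th factor is uncontrollable, and so is (2) [8, Corollary 1]. More than $n_i$ columns bring no gain, since $d_\sigma$ depends only on the column spaces of $B_1$ and $B_2$.

Arranging a left eigenvector as an $n_1\times n_2$ matrix gives
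$$d_\sigma(B_1,B_2)=\dim\{X:A_1^TXA_2=\sigma X,\ B_1^TXB_2=0\}.$$
Let $\sigma\neq0$. Choose real bases in which $A_i=\operatorname{diag}(A_i',A_i'')$, with $A_i'$ invertible and $A_i''$ nilpotent. Let $B_i'$ consist of the rows of $B_i$ corresponding to $A_i'$. Since $X=\sigma^{-k}(A_1^T)^kXA_2^k$ for all $k$, only the upper left block of $X$ can be nonzero. Consequently,
$$d_\sigma(B_1,B_2)=d(F,B_1'^T;G,B_2'^T),\qquad F=A_1'^T,\quad G=\sigma(A_2'^T)^{-1}. \tag{4}$$
Here $w_k(G,\lambda)=w_k(A_2,\sigma/\lambda)$ for $\lambda\ne0$. Thus $\mathcal L(F,G)$ is the list
$$\mathcal L_\sigma=\big((w_k(A_1,\lambda),\,w_k(A_2,\mu)):\ \lambda\mu=\sigma,\ k\ge1\big), \tag{5}$$
with the pairs containing a zero omitted. By Lemma 2, the geometric multiplicity of $\sigma$ in $A_1\otimes A_2$ is $g_\sigma=\sum_{(a,b)\in\mathcal L_\sigma}ab$.

## 4. Main Results

Arbitrary factors are treated first, with both input matrices free. One input matrix is then prescribed, under the assumption that its factor is nonderogatory.

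### 4.1 $A_1$ and $A_2$ are arbitrary

Fix $G$ and $m_2\ge1$, and define
$$h(F,C)=\max_Y\big\{\dim\mathcal E_Y-m_2\dim CY\big\},$$
where $Y$ ranges over the $F$-invariant subspaces. The map $X\mapsto CXD^T$ sends $\mathcal E_Y$ into a space of dimension $m_2\dim CY$. Hence
$$d(F,C;G,D)\ge h(F,C)\quad\text{for every }D. \tag{6}$$

The first theorem shows that these dimension counts account for all unavoidable loss of rank. Its induction is modelled on Schofield's treatment of general quiver representations [13].

**Theorem 1.** *Let $e(F,m)$ be the minimum of $d(F,C;G,D)$ over all $C$ with $m$ rows and all $D$ with $m_2$ rows. Then*
$$e(F,m)=\min_C h(F,C).$$

**Proof:** By (6), it suffices to prove $h(F,C)\ge e(F,m)$ for every $C$. The proof is by induction on $m$, for all $F$ simultaneously. For $m=0$, both sides equal $\dim\mathcal E(F,G)$. Let $m\ge1$ and write $e=e(F,m)$.

*Step 1: reduction to a dense set.* The set $\{C:h(F,C)\ge e\}$ is closed. Indeed, let $C_j\to C$, with invariant subspaces $Y_j$ witnessing $h(F,C_j)\ge e$. Along a subsequence, $\Pi_{Y_j}\to\Pi_Y$ for an invariant subspace $Y$. Now $\mathcal E_Y$ is the kernel of $X\mapsto(I-\Pi_Y)X$ on $\mathcal E(F,G)$, and $\dim CY=\operatorname{rank}C\Pi_Y$. In the limit, nullity cannot decrease and rank cannot increase. So $Y$ witnesses $h(F,C)\ge e$.

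The restrictions of $F$ to invariant subspaces fall into finitely many similarity classes. For a representative $F'$ of each class and each $m'\le m$, fix a matrix $C'$ belonging to a pair that attains $e(F',m')$. By Lemma 1, a single $D$ completes all these matrices to minimizing pairs. For this $D$,
$$\min_{C':\,Y\to\mathbb C^{m'}}d(F|_Y,C';G,D)=e(F|_Y,m') \tag{7}$$
for every invariant $Y$ and every $m'\le m$. In particular, the matrices $C$ with $d(F,C;G,D)=e$ are dense, and only these need be considered.

*Step 2: descent.* Take such a $C$. If $X\mapsto CXD^T$ maps $\mathcal E(F,G)$ onto $\mathbb C^{m\times m_2}$, then
$$e=\dim\mathcal E(F,G)-mm_2\le h(F,C).$$
Otherwise there is $Z\ne0$ with $\operatorname{tr}(ZCXD^T)=0$ for all $X\in\mathcal E(F,G)$. Put $S=\ker Z$ and $m'=\dim S<m$. Let $Y$ be the largest $F$-invariant subspace of $\ker ZC$. Then $CY\subseteq S$.

Consider the affine space of all $\tilde C$ with $Z\tilde C=ZC$. Its elements differ from $C$ by arbitrary linear maps into $S$, so restriction to $Y$ maps it onto $\operatorname{Hom}(Y,S)$. By Lemma 1 and (7), it contains a matrix $\tilde C$ satisfying both
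$$d(F,\tilde C;G,D)=e,\qquad d(F|_Y,\tilde C|_Y;G,D)=e(F|_Y,m'). \tag{8}$$

Lemma 3 applies to $\tilde C$, $D$ and $Z$. It shows that every $X\in\mathcal E(F,G)$ with $\tilde CXD^T=0$ satisfies $ZCX=Z\tilde CX=0$. The column space of such an $X$ is invariant, so it lies in $Y$. The two numbers in (8) are therefore equal. The induction hypothesis, applied to $C|_Y:Y\to S$, gives
$$h(F,C)\ge h(F|_Y,C|_Y)\ge e(F|_Y,m')=e.\qquad∎$$

This minimum can now be evaluated.

**Theorem 2.** *For any complex square matrices $F,G$ and positive integers $m_1,m_2$ with $m_1\ge\gamma(F)$,*
$$\min_{C,D}d(F,C;G,D)=\delta(\mathcal L(F,G)).$$

**Proof:** Write $\delta=\delta(\mathcal L(F,G))$.

**Upper bound.** By Theorem 1, it is enough to construct $C$ with $h(F,C)\le\delta$. The construction uses the classical triangular realization of a cascade of lossless systems, which goes back to Livšic (see [21]).

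Put $a_{\lambda k}=w_k(F,\lambda)$ and $b_{\lambda k}=w_k(G,\lambda)$. Choose projections $P_{\lambda k}$ of rank $a_{\lambda k}$ attaining $\delta$, taking arbitrary ones when $b_{\lambda k}=0$. Write $P_{\lambda k}=Q_{\lambda k}Q_{\lambda k}^*$, where $Q_{\lambda k}$ has orthonormal columns.

Since $a_{\lambda,k+1}\le a_{\lambda k}$, successive arbitrarily small perturbations make every $Q_{\lambda k}^*Q_{\lambda,k+1}$ injective. Take them so small that $H=\sum b_{\lambda k}P_{\lambda k}$ satisfies
$$\operatorname{tr}(H-m_2I)_+<\lfloor\delta\rfloor+1. \tag{9}$$

For each eigenvalue $\lambda$ of $F$, let $C_\lambda=[Q_{\lambda1},Q_{\lambda2},\dots]$. Let $N_\lambda$ be the block matrix whose $(j,k)$ block is $Q_{\lambda j}^*Q_{\lambda k}$ for $j<k$ and zero otherwise. Then
$$I+N_\lambda+N_\lambda^*=C_\lambda^*C_\lambda. \tag{10}$$
If the last nonzero block of a vector $x$ has index $k\ge2$, then injectivity shows that the last nonzero block of $N_\lambda x$ has index $k-1$. Thus $\ker N_\lambda^k$ consists of the vectors supported on the first $k$ blocks, and $w_k(N_\lambda,0)=a_{\lambda k}$. After a change of basis, one may therefore assume $F=\bigoplus_\lambda(\lambda I+N_\lambda)$. Let $C$ be the block row formed by the $C_\lambda$.

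Let $Y$ be $F$-invariant and put $\Pi=\Pi_{CY}$. Let $y_{\lambda k}$ be the dimension of $Y\cap\ker(F-\lambda I)^k$. Let the columns of $U$ be an orthonormal basis of this space, in the coordinates of the summand belonging to $\lambda$. The matrix $U^*N_\lambda U$ represents a restriction of $N_\lambda$, so it is nilpotent and has trace zero. By (10),
$$y_{\lambda k}=\|C_\lambda U\|_F^2=\|\Pi C_\lambda U\|_F^2\le\big\|\Pi[Q_{\lambda1},\dots,Q_{\lambda k}]\big\|_F^2=\sum_{j\le k}\operatorname{tr}(\Pi P_{\lambda j}).$$
The inequality holds because the orthonormal columns of $U$ are supported on the first $k$ blocks. Lemma 2, summation by parts, and $b_{\lambda k}\ge b_{\lambda,k+1}$ now give
$$\dim\mathcal E_Y=\sum_{\lambda,k}b_{\lambda k}(y_{\lambda k}-y_{\lambda,k-1})=\sum_{\lambda,k}(b_{\lambda k}-b_{\lambda,k+1})\,y_{\lambda k}\le\operatorname{tr}(\Pi H).$$
Hence
$$\dim\mathcal E_Y-m_2\dim CY\le\operatorname{tr}\big(\Pi(H-m_2I)\big)\le\operatorname{tr}(H-m_2I)_+ .$$
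The left side is an integer, so (9) yields $h(F,C)\le\lfloor\delta\rfloor\le\delta$.

**Lower bound.**

*Step 1: splitting the Jordan blocks.* Put $F$ and $G$ in Jordan form, and add $\varepsilon\operatorname{diag}(1,\dots,p)$ to every block of size $p$. For small $\varepsilon\ne0$, the resulting matrices $F_\varepsilon,G_\varepsilon$ are diagonalizable. The eigenvalue $\lambda+k\varepsilon$ has multiplicities $a_{\lambda k}$ and $b_{\lambda k}$ in them, so the list $\mathcal L$ is unchanged. For fixed $C,D$ and small $\varepsilon$, Lemma 1 gives
$$d(F,C;G,D)\ge d(F_\varepsilon,C;G_\varepsilon,D).$$

One may therefore assume that $F$ and $G$ are diagonal, their $r$th common eigenvalue having multiplicities $a_r$ and $b_r$. Since $d$ takes its minimum on a dense set, by (6) it suffices to prove $h(F,C)\ge\delta$ on some nonempty open set of matrices $C$.

*Step 2: an extremal family.* Choose projections $P_r$ of rank $a_r$ minimizing $\operatorname{tr}H^2$, where now $H=\sum b_rP_r$. This function is the fusion frame potential [22], and the variational argument below is of the kind used for moment maps [23].

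For skew-Hermitian $K_r$, consider the variation $P_r(t)=e^{tK_r}P_re^{-tK_r}$. Vanishing of the first derivative gives $\operatorname{tr}(K_r[P_r,H])=0$ for each $r$ and every $K_r$. Taking $K_r=[P_r,H]$ shows that $P_r$ commutes with $H$.

Let $S$ be the sum of the eigenspaces of $H$ with eigenvalues greater than $m_2$. Put
$$V_r=\operatorname{im}P_r,\quad V_r'=V_r\cap S,\quad V_r''=V_r\cap S^\perp,\quad W_r=\ker P_r\cap S^\perp .$$
By commutation, $V_r=V_r'\oplus V_r''$ and $S^\perp=V_r''\oplus W_r$. Moreover,
$$\sum_rb_r\dim V_r'-m_2\dim S=\operatorname{tr}(H-m_2I)_+\ge\delta. \tag{11}$$

From here on, maps defined on a subspace are extended by zero on its orthogonal complement. The claim is that
$$\operatorname{Hom}(S,S^\perp)\to\bigoplus_r\operatorname{Hom}(V_r',W_r),\qquad M\mapsto\big(\Pi_{W_r}M|_{V_r'}\big)_r \tag{12}$$
is onto. Otherwise there are $T_r\in\operatorname{Hom}(V_r',W_r)$, not all zero, with $\sum b_r\operatorname{tr}(T_r^*M)=0$ for all $M$. This means $\sum b_rT_r=0$. Take $K_r=T_r-T_r^*$. Since $T_rP_r=T_r$ and $P_rT_r=0$,
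$$P_r(t)=P_r+t(T_r+T_r^*)+t^2(T_rT_r^*-T_r^*T_r)+O(t^3).$$
The linear terms cancel in $H(t)=\sum b_rP_r(t)$, and so
$$\operatorname{tr}H(t)^2=\operatorname{tr}H^2+2t^2\sum_rb_r\big(\operatorname{tr}(HT_rT_r^*)-\operatorname{tr}(HT_r^*T_r)\big)+O(t^3).$$
For $T_r\neq0$, the definition of $S$ gives
$$\operatorname{tr}(HT_rT_r^*)\le m_2\|T_r\|_F^2<\operatorname{tr}(HT_r^*T_r).$$
This contradicts minimality and proves the claim.

*Step 3: an open set of matrices $C$.* Identify the $r$th eigenspace of $F$ with $V_r$, and write $C_r$ for the restriction of $C$ to it. Consider the tuples
$$C_r=(I+M)L_r(I+E_r),\qquad r=1,\dots,R, \tag{13}$$
where $M\in\operatorname{Hom}(S,S^\perp)$, $E_r\in\operatorname{Hom}(V_r',V_r'')$, and $L_r:V_r\to\mathbb C^{m_1}$ satisfies $L_rV_r'\subseteq S$.

At the point where $M=0$, $E_r=0$ and each $L_r$ is the inclusion, the derivative of (13) is $(\dot M|_{V_r}+\dot L_r+\dot E_r)_r$. The terms $\dot L_r$ and $\dot E_r$ supply all components except those in $\operatorname{Hom}(V_r',W_r)$, and (12) supplies the rest. The derivative is thus onto, so the tuples (13) contain a nonempty open set.

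For any such tuple, and any values of $C$ on the remaining eigenspaces, take the invariant subspace $Y=\bigoplus_r(I+E_r)^{-1}V_r'$. Then $CY\subseteq(I+M)S$ and $\dim\mathcal E_Y=\sum b_r\dim V_r'$. By (11), $h(F,C)\ge\delta$. ∎

The main result follows. Put $z_i=\dim\ker A_i$, and define
$$\delta_\sigma=\delta(\mathcal L_\sigma)\quad(\sigma\ne0),\qquad \delta_0=z_1(n_2-m_2)+z_2(n_1-m_1).$$

**Theorem 3.** *Let $A_1,A_2$ be arbitrary real square matrices, and let $m_1,m_2$ satisfy (3). Then*
$$d_\sigma(B_1,B_2)\ge\delta_\sigma\qquad\text{for all }B_1,\ B_2\text{ and }\sigma .$$
*For almost all real $(B_1,B_2)$, equality holds at every $\sigma$. In particular, the following statements are equivalent:*

1. *The network (2) is controllable for some real $B_1,B_2$ with $m_1,m_2$ columns.*
2. *It is controllable for almost all such $B_1,B_2$.*
3. *$m_2\ge\tau(\mathcal L_\sigma)$ for every $\sigma\ne0$; moreover, $m_2=n_2$ if $A_1$ is singular, and $m_1=n_1$ if $A_2$ is singular.*

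**Proof:** For $\sigma\neq0$, (4) and Theorem 2 show that the minimum of $d_\sigma$ over complex inputs is $\delta_\sigma$.

Let $\sigma=0$, put $\beta_i=\operatorname{rank}B_i$, and suppose that $\operatorname{rank}[A_i,B_i]=n_i$ for $i=1,2$. Then $\operatorname{im}A_i\cap\operatorname{im}B_i$ has dimension $\beta_i-z_i$. The intersection of $\operatorname{im}(A_1\otimes A_2)$ and $\operatorname{im}(B_1\otimes B_2)$ is the tensor product of these two intersections. Therefore
$$\begin{aligned}d_0&=n_1n_2-(n_1-z_1)(n_2-z_2)-\beta_1\beta_2+(\beta_1-z_1)(\beta_2-z_2)\\&=z_1(n_2-\beta_2)+z_2(n_1-\beta_1).\end{aligned} \tag{14}$$
By (3), the rank supposition and the equalities $\beta_i=m_i$ hold on an open dense set. By Lemma 1, the minimum of $d_0$ is $\delta_0$.

Outside the finite spectrum of $A_1\otimes A_2$, both $d_\sigma$ and $\delta_\sigma$ vanish. Lemma 1 thus gives simultaneous equality for almost all real inputs. Statement 3 says exactly that every $\delta_\sigma$ is zero, so the equivalences follow from the PBH test. ∎

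**Remark 1.** When statement 3 fails, the test of [8] fails for every pair of inputs, including every selection of $m_1$ and $m_2$ driver nodes. When it holds, the test succeeds for almost every pair. A particular pair may still be exceptional, and must then be examined by a direct test such as that of [8].

No criterion using only Jordan structure can remove these exceptions. Take $A_1=\operatorname{diag}(1,2,5)$, $A_2=\operatorname{diag}(2,1,7)$ and $m_1=m_2=2$, so that statement 3 holds. If both $B_i$ have rows $(1,0),(1,0),(0,1)$, then both factors are controllable, but $d_2=1$.

The quantities in Theorem 3 can be computed without searching over projections.

**Corollary 1.** *Let $\mathcal L=((a_r,b_r))_{r=1}^R$ with $a_r\le m_1$. Introduce real variables $x^r_{ij}\ge0$ for $1\le i\le m_1$ and $1\le j\le a_r$. Put $\nu^0=0$ and $\nu_i^r=\nu_i^{r-1}+\sum_jx_{ij}^r$. For every $r$, impose*
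$$\begin{aligned}
\sum_ix^r_{ij}&=b_r &&(j\le a_r),\\
\nu^{r-1}_{i+1}+\sum_{l\le j}x^r_{i+1,l}&\le\nu_i^{r-1}+\sum_{l<j}x^r_{il} &&(i<m_1,\ j\le a_r),\\
\sum_{l\le i}x^r_{l,j+1}&\le\sum_{l<i}x^r_{lj} &&(i\le m_1,\ j<a_r).
\end{aligned} \tag{15}$$
*Subject to these constraints,*
$$\tau(\mathcal L)=\min\nu_1^R,\qquad \delta(\mathcal L)=\min\sum_i(\nu_i^R-m_2)_+ .$$
*Given $z_1,z_2$ and the lists (5), all quantities in Theorem 3 can be computed in time polynomial in $n_1+n_2$.*

**Proof:** Let $\mathcal P$ be the set of sequences $(\nu^1,\dots,\nu^R)$ of nonincreasing spectra of the partial sums $\sum_{s\le r}b_sP_s$. Let $\beta^r$ consist of $a_r$ entries $b_r$ followed by zeros.

By unitary conjugation, a triple in the cone of Lemma 4 can be realized with any prescribed first summand having the required spectrum. So $\mathcal P$ is defined by requiring each $(\nu^{r-1},\beta^r,\nu^r)$ to lie in that cone. It is therefore a rational polytope. The set $\mathcal P'$ of sequences arising from (15) is also a rational polytope, and each of its rational points comes from a rational solution.

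Integer solutions of (15) encode Littlewood–Richardson tableaux of shapes $\nu^r/\nu^{r-1}$ and contents $\beta^r$, with $x^r_{ij}$ entries $j$ in row $i$. The three constraints express the content, strictness of columns, and the lattice word condition. Clearing denominators, with all $b_r$ scaled accordingly, and applying Lemma 4 shows that $\mathcal P$ and $\mathcal P'$ have the same rational points. Hence $\mathcal P=\mathcal P'$, and both formulas follow.

For $\mathcal L_\sigma$, there are $m_1\sum_ra_r\le n_1^2$ variables and $O(n_1^2)$ constraints. The second objective becomes linear with $m_1$ additional variables. At most $n_1n_2$ lists are nonempty. ∎

**Example 1.** Let $J$ be the $3\times3$ Jordan block with eigenvalue $1$, and take $A_1=I_3\otimes J$ and $A_2=I_2\otimes J$. The network has 54 nodes. Its only eigenvalue is $1$, with $\mathcal L_1=((3,2),(3,2),(3,2))$ and $g_1=18$. Thus $\tau$ is twice the least norm of a sum of three rank-three projections on $\mathbb C^{m_1}$.

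- For $m_1=3,4$, the three ranges share a line, so $\tau=6$.
- For $m_1=5$, any two ranges share a line, so $\tau\ge4$. The coordinate sets $\{1,2,3\}$, $\{1,4,5\}$, $\{2,3,4\}$ attain this value.
- For $m_1=6,7,8$, the trace gives $\tau>2$. Three lines at angles of $120^\circ$ in a plane, tensored with $\mathbb C^3$, give $\tau\le3$.
- For $m_1=9$, orthogonal ranges give $\tau=2$.

The minimal feasible pairs $(m_1,m_2)$ are therefore
$$(3,6),\quad(5,4),\quad(6,3),\quad(9,2).$$
Twenty channels arranged as $5\times4$ control the network for almost all inputs. Twenty channels arranged as $4\times5$ never do.

### 4.2 $A_1$ is nonderogatory

In this case the bound (6) can be attained for each individual $B_1$.

Let $\lambda_1,\dots,\lambda_s$ be the distinct nonzero eigenvalues of $A_1$. Let $v_i^1,\dots,v_i^{p_i}$ be a full left Jordan chain at $\lambda_i$, with $v_i^1$ an eigenvector. For an integer vector $k=(k_1,\dots,k_s)$ with $0\le k_i\le p_i$, put
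$$\rho(k)=\dim\operatorname{span}\{v_i^jB_1:\ 1\le i\le s,\ 1\le j\le k_i\}.$$

**Theorem 4.** *Let $A_1$ be nonderogatory, and let $A_2$, $B_1$ and $m_2\ge1$ be arbitrary. For every $\sigma\ne0$,*
$$\min_{B_2}d_\sigma(B_1,B_2)=\max_k\Big\{\sum_{i=1}^s\dim\ker(\lambda_iA_2-\sigma I)^{k_i}-m_2\,\rho(k)\Big\}, \tag{16}$$
*and almost every real $B_2$ attains all these minima.*

*Suppose further that $(A_1,B_1)$ is controllable and $\gamma(A_2)\le m_2\le n_2$. Then some $B_2$ makes (2) controllable if and only if:*

1. *the right side of (16) is zero for every $\sigma\neq0$; and*
2. *$m_2=n_2$ if $A_1$ is singular, and $\operatorname{rank}B_1=n_1$ if $A_2$ is singular.*

*In that case almost every $B_2$ does so.*

**Proof:** Use (4), with $C=B_1'^T$. Since $F$ is nonderogatory, its invariant subspaces are exactly those spanned by initial segments of its Jordan chains. They are indexed by the finitely many vectors $k$. By Lemma 2, the right side of (16) equals $h(F,C)$. In view of (6), it remains to find $D$ with $d(F,C;G,D)\le h(F,C)$.

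By Lemma 1, one can choose $D$ minimizing $d(F|_Y,C|_Y;G,\cdot)$ for all invariant $Y$ simultaneously. Now let $Y$ be the sum of the column spaces of all $X\in\mathcal E(F,G)$ with $CXD^T=0$. This subspace is invariant. The map
$$\mathcal E_Y\to(CY)^{m_2},\qquad X\mapsto CXD^T$$
has kernel of dimension $d(F,C;G,D)$.

If this map were not onto, Lemma 3 applied to $C|_Y:Y\to CY$ would give a nonzero $Z:CY\to\mathbb C^{m_2}$ with $ZCX=0$ for every $X$ in the kernel. By the definition of $Y$, this forces $ZCY=0$, a contradiction. Hence
$$d(F,C;G,D)=\dim\mathcal E_Y-m_2\dim CY\le h(F,C).$$
This proves (16). The remaining assertions follow from Lemma 1, formula (14) and the PBH test. ∎

When $A_1$ has distinct eigenvalues, condition 1 is the covering condition in Edmonds' matroid partition theorem [24], with each $v_i^1B_1$ repeated $\dim\ker(\lambda_iA_2-\sigma I)$ times. Theorem 4 allows Jordan chains of any length. It also identifies a case in which counting channels is enough.

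**Corollary 2.** *If (3) holds and $A_1$ or $A_2$ is nonderogatory, then $\delta_\sigma=(g_\sigma-m_1m_2)_+$ for every $\sigma\ne0$.*

**Proof:** By Theorem 3, $\delta_\sigma$ is unchanged when the factors are interchanged, so assume that $A_1$ is nonderogatory. Since $B_1\otimes B_2$ has $m_1m_2$ columns, $\delta_\sigma\ge(g_\sigma-m_1m_2)_+$.

For almost all $B_1$, one has $\rho(k)=\min(|k|,m_1)$ for every $k$, where $|k|=\sum k_i$. If $|k|\le m_1$, the term in (16) is at most $|k|(\gamma(A_2)-m_2)\le0$. Otherwise it is at most $g_\sigma-m_1m_2$. ∎

**Example 2.** Let the first factor be the directed path $1\to2\to\cdots\to n_1$, with unit weights and a unit self-loop at each node. Let $B_1$ select a set $\mathcal D$ of driver nodes containing node $1$. The coordinate row vectors form a left Jordan chain, so $\rho(k)=|\mathcal D\cap\{1,\dots,k\}|$. For any nonsingular $A_2$, the least number of columns of a controlling $B_2$ is
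$$\max_{\sigma}\ \max_{1\le k\le n_1}\left\lceil\frac{\dim\ker(A_2-\sigma I)^k}{|\mathcal D\cap\{1,\dots,k\}|}\right\rceil .$$

## 5. Networks of Higher-dimensional Systems

### 5.1 Problem Statement

Let $n_1$ identical agents have internal dynamics $A_0\in\mathbb R^{n_2\times n_2}$, topology matrix $A_1$ and inner coupling matrix $A_2$:
$$\dot x=(I\otimes A_0+A_1\otimes A_2)x+(B_1\otimes B_2)u. \tag{17}$$
This includes the model of [10]. The choice $A_0=0$ gives (2), and $A_2=I$ gives the Cartesian product. Denote the PBH rank deficiency of (17) at $\sigma$ by $\hat d_\sigma(B_1,B_2)$.

Following [11], call $\sigma$ a *network-invariant mode* if $\det(A_0+zA_2-\sigma I)=0$ for all $z\in\mathbb C$. Cartesian products have no such modes. The problem is to find the least value of $\hat d_\sigma$ at every mode that is not network-invariant.

### 5.2 A Counterexample to Channel Counting

Controllable factors and sufficiently many channels do not ensure controllability, even for undirected graphs and optimally chosen inputs.

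The adjacency matrix of the five-cycle has the simple eigenvalue $2$ and the double eigenvalues $\alpha,\beta=(-1\pm\sqrt5)/2$. In the Cartesian product of two five-cycles, the largest multiplicity is $8$, attained at $\alpha+\beta=-1$. Take $m_1=m_2=3$, which provides nine channels, and suppose that both factors are controllable.

Each $B_i$ maps the two double left eigenspaces onto planes in $\mathbb C^3$, and these planes meet. Thus there are left eigenvectors $u_i,v_i$, at $\alpha,\beta$ respectively, with $u_iB_i=v_iB_i$. The nonzero left eigenvector
$$u_1\otimes v_2-v_1\otimes u_2$$
is annihilated by $B_1\otimes B_2$, so the product is uncontrollable.

### 5.3 New Controllability Criteria

Suppose that $\sigma$ is not network-invariant. Let $b_k(\lambda,\sigma)$ be the number of elementary divisors $(z-\lambda)^q$ with $q\ge k$ of the pencil $A_0+zA_2-\sigma I$. Let $\hat{\mathcal L}_\sigma$ list the pairs $(w_k(A_1,\lambda),b_k(\lambda,\sigma))$ with both entries positive.

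**Theorem 5.** *Let $m_1\ge\gamma(A_1)$ and $m_2\ge1$, and suppose that $\sigma$ is not network-invariant.*

1. *The minimum of $\hat d_\sigma$ over $(B_1,B_2)$ is $\delta(\hat{\mathcal L}_\sigma)$, and almost all real pairs attain it.*
2. *If $A_1$ is nonderogatory and $B_1$ is prescribed, then*
$$\min_{B_2}\hat d_\sigma=\max_k\Big\{\sum_i\sum_{j\le k_i}b_j(\lambda_i,\sigma)-m_2\,\rho(k)\Big\},$$
*where $k$ and $\rho$ now refer to the chains at all eigenvalues of $A_1$, including zero.*

*If (17) has no network-invariant mode, then it is controllable for some, equivalently almost all, real $(B_1,B_2)$ if and only if $m_2\ge\tau(\hat{\mathcal L}_\sigma)$ for every $\sigma$.*

**Proof:** Choose $z_0$ outside the spectrum of $A_1$ such that $K=A_0+z_0A_2-\sigma I$ is invertible. The left eigenvector equation is
$$X(A_0-\sigma I)+A_1^TXA_2=0,$$
that is, $XK=(z_0I-A_1^T)XA_2$. This is equivalent to $FX=XG^T$, with
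$$F=(z_0I-A_1^T)^{-1},\qquad G^T=A_2K^{-1}.$$
Hence $\hat d_\sigma=d(F,B_1^T;G,B_2^T)$.

The matrices $F$ and $A_1^T$ have the same invariant subspaces. On each of these they have the same Jordan block sizes, with $\lambda$ replaced by $(z_0-\lambda)^{-1}$. Furthermore,
$$A_0+zA_2-\sigma I=(z_0-z)\big((z_0-z)^{-1}I-G^T\big)K .$$
Near an eigenvalue $\lambda$ of $A_1$, the map $z\mapsto(z_0-z)^{-1}$ is an invertible analytic change of variable. Thus $w_k(G,(z_0-\lambda)^{-1})=b_k(\lambda,\sigma)$, and $\mathcal L(F,G)=\hat{\mathcal L}_\sigma$.

Statement 1 now follows from Theorem 2 and Lemma 1. Statement 2 follows from the equality $\min_Dd(F,C;G,D)=h(F,C)$, established for nonderogatory $F$ in the proof of Theorem 4. The last assertion follows from the PBH test and Lemma 1, applied at the finitely many eigenvalues of (17). ∎

For the two five-cycles, $\hat{\mathcal L}_{-1}=((2,2),(2,2))$. With $m_1=3$ one has $\tau=4$, which recovers the counterexample. With $m_1=2$, the largest $\tau$ over all eigenvalues is also $4$. Hence almost every $2\times4$ product input controls this network, although no $3\times3$ product input does.

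## 6. Conclusions

For the Kronecker product of two arbitrary factors, the least PBH rank deficiency over product inputs of given sizes has been determined from the Jordan structures of the factors. Almost all inputs attain it, and a linear program computes it. Exact formulas have also been obtained for a prescribed input on a nonderogatory factor, and for higher-dimensional agents at modes that are not network-invariant. Products of three or more factors, sparsity constraints on both input matrices, and the full dimension of the controllable subspace are left for further study.
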